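# A Short Convergence Proof for Greedy Learning to Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy learning to optimize trains a preconditioned heavy-ball method one iteration at a time. The main theorem of Fahy, Golbabaee and Ehrhardt says that, after enough regularized training, the learned method drives the gradient to zero on every unseen $L$-smooth function with a minimizer, provided $L<2L_{\rm train}$. We give a short, self-contained proof. It constructs no Lyapunov function, estimates no cross terms and has no auxiliary parameters to choose. Its only tools are the descent inequality and the triangle inequality, applied to the deviation of the learned step from a gradient step. The argument shows that a gradient preconditioner $G$ and a momentum preconditioner $H$ give convergence whenever $\|I-LG\|+2\|H\|<1$. No condition on these two norms alone can be weaker.

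## 1. Introduction

The problem of interest is
$$\min_{x\in\mathcal X} f(x),$$
for a possibly nonconvex function $f$ with $L$-Lipschitz gradient on a Hilbert space $\mathcal X$. When many similar instances must be solved, an algorithm can be fitted to a sample of them. One then needs to know that it still converges outside the sample.

**The learned heavy-ball method.** Fahy, Golbabaee and Ehrhardt [2] replace the two scalars in Polyak's heavy-ball method [9] by linear operators:
$$x^{t+1}=x^t-G_t\nabla f(x^t)+H_t(x^t-x^{t-1}).$$
The operators need not be symmetric or commute. They are learned sequentially up to an iteration $T$ and frozen afterwards. The main theorem of [2], Theorem 4.7 there, guarantees convergence on unseen functions.

**Measuring the deviation from gradient descent.** Our proof follows the vector
$$w^t=\nabla f(x^t)+L(x^{t+1}-x^t),$$
which vanishes for a gradient step of size $1/L$. Smoothness bounds the gradients by the deviations in the $\ell^2$ norm, up to an additive constant. The update rule makes each deviation a linear combination of two gradients and the previous deviation. If the norms of the three coefficients sum to less than one, both sequences are square-summable.

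### 1.1. Existing works

The only proof of the theorem known to us is the one in [2]. It begins by showing that the learned operators approach those of gradient descent. We keep that short argument and reprove it as Lemma 4.1. Most of the work in [2] concerns the frozen iteration. The change in $f$ and the squared step length are each expanded in two error tolerances, and the cross terms are bounded by Young's inequality. The estimates are combined in the Lyapunov function $f(x^t)-f^*+\gamma\|x^t-x^{t-1}\|^2$. The existence of an admissible weight $\gamma$ is then reduced to the sign of a polynomial in the tolerances. The later paper [3] concerns guarantees on training problems only.

The Lyapunov approach to nonconvex heavy-ball goes back to Zavriev and Kostyuk [11] and to the analysis of iPiano [8]. These works treat a scalar step size $\alpha$ and scalar momentum $\beta\in[0,1)$ with $\alpha<2(1-\beta)/L$, and [7] allows symmetric positive definite metrics. They do not cover general pairs of operators. An adaptation of their argument would still have to bound a cross term, choose a weight, and convert a bound on the steps into one on the gradients.

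Our ingredients come from other lines of work. The deviation $w^t$ is, up to sign, the variable used by Banert, Rudzusika, Öktem and Adler [1]. Their result for smooth convex functions requires $\|w^t\|\le\|\nabla f(x^t)\|$ at every step, which momentum can violate however small it is. Martin and Furieri [5, Lemma 1] show that gradient descent with a square-summable perturbation has square-summable gradients. Here the square-summability of the perturbation is the point to be proved. Bounding a truncated norm by a constant plus a fraction of itself is the small-gain argument of Zames [10]. It was applied to first-order methods by Hu and Lessard [4]; see [6] for a related passivity analysis. We use these ideas, but no result from these papers is assumed.

### 1.2. Contributions and Outline

- We prove [2, Theorem 4.7] in full: Theorem 4.3. The whole argument consists of inequality (2.1), Lemmas 4.1 and 4.2, and a limit. The setting is recalled in section 3.
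- The perturbed descent lemma [2, Lemma 4.6] and the entire Lyapunov construction are replaced by the linear identity (4.3) and the triangle inequality: section 4.2.
- The same argument gives a sharp convergence criterion (Remark 4.5) and linear convergence under the Polyak–Łojasiewicz inequality (section 4.3). Neither is needed for the main theorem.

## 2. Notation

Throughout, $\mathcal X$ is a real Hilbert space of any dimension, and $\mathcal L(\mathcal X)$ is the space of bounded linear operators with the operator norm. For $L>0$, a differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $\mathcal F_L$ for the $L$-smooth functions with $f^*:=\inf f>-\infty$. This contains the class in [2], where the infimum must be attained.

For a sequence $v=(v^t)_{t\ge0}$ in $\mathcal X$, put
$$\|v\|_n:=\Big(\sum_{t=0}^n\|v^t\|^2\Big)^{1/2},$$
the norm of $(v^0,\dots,v^n)$ in $\mathcal X^{n+1}$.

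An $L$-smooth function satisfies the standard descent inequality
$$f(y)-f(x)=\int_0^1\langle\nabla f(x+s(y-x)),y-x\rangle\,ds\le\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2 .$$
Multiplying by $2L$ and completing the square gives the form we use:
$$\|\nabla f(x)\|^2\le 2L\big(f(x)-f(y)\big)+\|\nabla f(x)+L(y-x)\|^2\qquad\text{for all }x,y\in\mathcal X. \tag{2.1}$$

## 3. The greedily learned heavy-ball method

We recall the setting of [2]. Operators $G_\theta,H_\phi\in\mathcal L(\mathcal X)$ depend on parameters $\theta$ and $\phi$ in Hilbert spaces. The training functions are $f_k\in\mathcal F_{L_k}$ for $k=1,\dots,N$. Fix $L_{\rm train}\ge\max_kL_k$ and set $\tau=1/L_{\rm train}$. The parametrization is assumed to contain gradient descent: there are $\tilde\theta,\tilde\phi$ with $G_{\tilde\theta}=\tau I$ and $H_{\tilde\phi}=0$.

**Training.** Starting from $x_k^{-1}=x_k^0$, iteration $t$ selects parameters $(\theta_t,\phi_t)$ and sets
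$$x_k^{t+1}=x_k^t-G_{\theta_t}\nabla f_k(x_k^t)+H_{\phi_t}(x_k^t-x_k^{t-1}).$$
Write $F_t:=\frac1N\sum_kf_k(x_k^t)$. Given regularization weights $\lambda_t,\mu_t\ge0$, the selected parameters are called *BGD* (better than gradient descent) when
$$F_{t+1}+\frac{\lambda_t}2\|\theta_t-\tilde\theta\|^2+\frac{\mu_t}2\|\phi_t-\tilde\phi\|^2\le\frac1N\sum_{k=1}^Nf_k\big(x_k^t-\tau\nabla f_k(x_k^t)\big). \tag{3.1}$$

**Testing.** Given a final training iteration $T$, a function $f$ and a point $x^{-1}=x^0$, the learned algorithm is
$$x^{t+1}=x^t-G_{\theta_{\min(t,T)}}\nabla f(x^t)+H_{\phi_{\min(t,T)}}(x^t-x^{t-1}),\qquad t\ge0. \tag{3.2}$$
This is [2, Algorithm 3.2] with its stopping test omitted, since the results concern $t\to\infty$.

## 4. Convergence results

We work under the same hypothesis as [2].

**Assumption 1.** Inequality (3.1) holds for every $t\ge0$, both $\liminf_t\lambda_t$ and $\liminf_t\mu_t$ are positive, and the maps $\theta\mapsto G_\theta$ and $\phi\mapsto H_\phi$ are continuous.

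### 4.1. Convergence of the learned operators

The first lemma and its argument are those of [2, Lemma 4.5].

**Lemma 4.1 (Limit of the operators).** *Under Assumption 1, $G_{\theta_t}\to\tau I$ and $H_{\phi_t}\to0$.*

*Proof.* Apply (2.1) to $f_k$ with $L=L_{\rm train}$, $x=x_k^t$ and $y=x-\tau\nabla f_k(x)$. The last term vanishes, so $f_k(y)\le f_k(x)$. Hence (3.1) gives
$$0\le\lambda_t\|\theta_t-\tilde\theta\|^2+\mu_t\|\phi_t-\tilde\phi\|^2\le2(F_t-F_{t+1}).$$
Thus $(F_t)$ is nonincreasing. It is bounded below, so the right-hand side tends to zero. The weights are eventually bounded away from zero, so $(\theta_t,\phi_t)\to(\tilde\theta,\tilde\phi)$. The claim follows by continuity. ∎

### 4.2. Convergence on unseen functions

The next lemma is the whole analysis of the frozen iteration.

**Lemma 4.2 (Square-summable gradients).** *Let $f\in\mathcal F_L$, and let $G,H\in\mathcal L(\mathcal X)$ satisfy*
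$$\rho:=\|I-LG\|+2\|H\|<1. \tag{4.1}$$
*Let $T\ge0$, and let $(x^t)_{t\ge0}$ be any sequence with*
$$x^{t+1}=x^t-G\nabla f(x^t)+H(x^t-x^{t-1})\qquad\text{for all }t>T. \tag{4.2}$$
*Define*
$$r^t:=\nabla f(x^t),\qquad w^t:=r^t+L(x^{t+1}-x^t),\qquad M_n:=\sqrt{2L(f(x^0)-f^*)}+\|w\|_n .$$
*Then $\|r\|_n$ and $\|w\|_n$ are at most $M_T/(1-\rho)$ for every $n$.*

*Proof.* Both norms are nondecreasing in $n$, so take $n>T$. Summing (2.1) with $(x,y)=(x^t,x^{t+1})$ over $t=0,\dots,n$ gives
$$\|r\|_n^2\le2L\big(f(x^0)-f^*\big)+\|w\|_n^2\le M_n^2 .$$
So $\|r\|_n$ and $\|w\|_n$ are both at most $M_n$.

Since $L(x^t-x^{t-1})=w^{t-1}-r^{t-1}$, the update (4.2) reads
$$w^t=(I-LG)\,r^t+Hw^{t-1}-Hr^{t-1},\qquad t>T. \tag{4.3}$$
Separate the entries of $w$ with $t\le T$, and use (4.3) for the others. The triangle inequality in $\mathcal X^{n+1}$ gives
$$\|w\|_n\le\|w\|_T+\|I-LG\|\,\|r\|_n+\|H\|\,\|w\|_n+\|H\|\,\|r\|_n\le\|w\|_T+\rho M_n .$$
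Adding $\sqrt{2L(f(x^0)-f^*)}$ to both sides yields $M_n\le M_T+\rho M_n$, that is, $M_n\le M_T/(1-\rho)$. ∎

The main theorem of [2] now follows.

**Theorem 4.3 (Convergence on unseen functions).** *Suppose that Assumption 1 holds and $0<L<2L_{\rm train}$. Then every sufficiently large $T$ has the following property. For each $f\in\mathcal F_L$ and each $x^0\in\mathcal X$, the iterates (3.2) satisfy $\nabla f(x^t)\to0$, and there is $C>0$ with*
$$\min_{0\le s\le t}\|\nabla f(x^s)\|^2\le\frac Ct\qquad\text{for all }t\ge1 .$$

*Proof.* By Lemma 4.1 and $0<L\tau<2$,
$$\|I-LG_{\theta_T}\|+2\|H_{\phi_T}\|\longrightarrow|1-L\tau|<1\qquad\text{as }T\to\infty.$$
So $(G_{\theta_T},H_{\phi_T})$ satisfies (4.1) for all large $T$, and this condition involves neither $f$ nor $x^0$. For such $T$, Lemma 4.2 gives $\sum_{s\ge0}\|\nabla f(x^s)\|^2\le C$ for some finite $C>0$. The terms of this series tend to zero, and the smallest of the first $t+1$ is at most $C/(t+1)$. ∎

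The following two remarks are verified in Appendix A.

**Remark 4.4 (The constant).** As in [2], $C$ depends on $f$ and $x^0$. The bound holds with $C=K(f(x^0)-f^*)$, where $K$ depends only on $L$ and the operators learned up to iteration $T$.

**Remark 4.5 (Sharpness).** Let $\mathcal X\ne\{0\}$. For any $a,h\ge0$ with $a+2h\ge1$, there are operators with $\|I-LG\|=a$ and $\|H\|=h$ for which the gradients fail to tend to zero on a quadratic in $\mathcal F_L$. Thus (4.1) is the exact criterion in terms of these two norms.

To compare with [2], suppose that $\|G-\tau I\|\le\varepsilon_1$, $\|H\|\le\varepsilon_2$ and $L\ge L_{\rm train}$. Then (4.1) holds whenever
$$L<\frac{2(1-\varepsilon_2)}{\tau+\varepsilon_1}. \tag{4.4}$$
In this regime the threshold (4.4) cannot be raised, and it is at least the threshold $h_1(\varepsilon_1,\varepsilon_2)$ of [2, Remark 4.8].

### 4.3. Linear rates under additional structure

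In [2, section 4.3], the Lyapunov function is used again to obtain linear convergence. A linear rate also follows from Lemma 4.2, by restarting it at each iterate.

**Corollary 4.6 (Polyak–Łojasiewicz functions).** *In the setting of Lemma 4.2, suppose that $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f^*)$ for some $\sigma>0$ and all $x$. Put $\kappa:=2(1+L/\sigma)/(1-\rho)^2$. Then $f(x^t)-f^*=O\big((1-1/\kappa)^t\big)$, and $(x^t)$ converges to a minimizer of $f$.*

*Proof.* Let $E_m:=\sum_{t\ge m}(\|r^t\|^2+\|w^t\|^2)$. For $m\ge T$, apply Lemma 4.2 to $(x^{m+t})_{t\ge0}$ with $0$ in place of $T$. The hypothesis and the Cauchy–Schwarz inequality give
$$E_m\le\frac{2\big(\sqrt{L/\sigma}\,\|r^m\|+\|w^m\|\big)^2}{(1-\rho)^2}\le\kappa\big(\|r^m\|^2+\|w^m\|^2\big)=\kappa(E_m-E_{m+1}).$$
Hence $E_{m+1}\le(1-1/\kappa)E_m$, and the rate follows from $f(x^m)-f^*\le E_m/(2\sigma)$. Moreover, $L\|x^{m+1}-x^m\|=\|w^m-r^m\|\le\sqrt{2E_m}$ is summable. So $(x^m)$ converges, and by continuity $f$ equals $f^*$ at the limit. ∎

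## 5. Conclusions

The guarantee for greedy learning on unseen functions comes from two facts. Regularized training sends $\|I-LG_{\theta_T}\|+2\|H_{\phi_T}\|$ to $|1-L/L_{\rm train}|$. A heavy-ball iteration for which this quantity is below one has square-summable gradients. Once the iteration is written in terms of its deviation from gradient descent, the second fact needs only a telescoping sum and the triangle inequality.

## Appendix A. Proofs of the remarks in section 4

*Proof of Remark 4.4.* Put
$$D:=\sqrt{2L(f(x^0)-f^*)},\qquad u_t:=\|r^t\|+L\|x^t-x^{t-1}\|,\qquad b:=\max_{t\le T}\max\{L\|G_{\theta_t}\|,\|H_{\phi_t}\|\}.$$
Inequality (2.1) with $x=x^0$ and $y=x^0-r^0/L$ gives $u_0=\|r^0\|\le D$. By (3.2), $L\|x^{t+1}-x^t\|\le bu_t$. Hence $\|w^t\|\le(1+b)u_t$ and, by smoothness, $u_{t+1}\le(1+2b)u_t$. It follows that
$$M_T\le\big(1+\sqrt{T+1}\,(1+2b)^{T+1}\big)D.$$
By Lemma 4.2, the series in the proof of Theorem 4.3 is at most $M_T^2/(1-\rho)^2$, which proves the claim. ∎

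*Proof of Remark 4.5.* Take $f(x)=\frac L2\|x\|^2$ and $x^{-1}=x^0\ne0$. Use $G=\frac{1+a}LI$ and $H=-hI$ at every iteration, so that
$$x^{t+1}=-(a+h)x^t+hx^{t-1}.$$
The polynomial $z^2+(a+h)z-h$ equals $1-a-2h\le0$ at $z=-1$ and $1+a>0$ at $z=1$. It therefore has real roots $z_1\le-1$ and $z_2\ne1$. The vector $x^t-z_2x^{t-1}=z_1^t(1-z_2)x^0$ does not tend to zero, so neither does $\nabla f(x^t)=Lx^t$.

Now let $L\tau\ge1$. The bounds on $G$ and $H$ give $\rho\le L(\tau+\varepsilon_1)-1+2\varepsilon_2$, so (4.4) implies (4.1). If (4.4) fails, the example above applies to $G=(\tau+\varepsilon_1)I$ and $H=-\varepsilon_2I$.

Finally, write $p=\tau+\varepsilon_1$ and $q=p+\varepsilon_2$. The threshold in [2, Remark 4.8] is $h_1=(p+q-\varepsilon_2q^2)/(pq)$, and
$$\frac{2(1-\varepsilon_2)}p-h_1=\frac{\varepsilon_2(1-q)^2}{pq}\ge0 .\qquad∎$$
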